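# Large-Step Stochastic Gradient Descent Trains Deep ReLU Networks at a Cost Polylogarithmic in the Data Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for training a Gaussian-initialized deep ReLU network on worst-case data require a width polynomial in $1/\phi$, where $\phi$ is the distance between the two classes. This is exponential in the bit length of the data. We show that the dependence can be made polylogarithmic with the same network, the same initialization and the same update rule. Four very large stochastic gradient steps, followed by one epoch of small steps or by a single full-batch step, give zero training error on any $n$ examples with separation $\phi$. The depth is $O(\log(n/\phi))$ and the width is $\mathrm{poly}(n,\log(1/\phi))$. On a network of this size, gradient flow can keep a constant training error for time $\phi^{-1+o(1)}$. The proof shows that the large steps prune the network exactly, and that the surviving subnetwork expands small angles between inputs at a rate exponential in its depth.

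## 1 Introduction

Zou, Cao, Zhou and Gu (2018) proved that gradient descent (GD) and stochastic gradient descent (SGD) reach zero training error on deep ReLU networks with Gaussian initialization. Apart from normalization, their only assumption on the data is that examples with different labels are at distance at least $\phi$. With $n$ examples and $L$ hidden layers, their width and iteration count are polynomial in $n$, $L$ and $1/\phi$. They proposed sharpening these polynomials, and later work has lowered the exponents considerably.

The parameter $1/\phi$ differs in kind from $n$ and $L$, because it can be exponential in the length of the input. Expressive power does not explain this cost, since networks of size $\mathrm{poly}(n,\log(1/\phi))$ can represent any labeling (Park et al., 2021; Vardi et al., 2022). Whether SGD fits arbitrary consistent data in polynomial time therefore depends on whether $1/\phi$ can be replaced by $\log(1/\phi)$.

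We show that it can, if the first steps are large. Our contributions are as follows.

- For the network and initialization of Zou et al. (2018), SGD on all layers reaches zero training error at depth $O(\log(n/\phi))$ and width $\tilde O(n^8\log^{16}(n/\phi))$. Five steps suffice, for every $n$ and $\phi$. To our knowledge, every earlier guarantee for this model on worst-case data has cost polynomial in $1/\phi$.
- On a dataset of six points, gradient flow on such a network keeps training error $1/3$ until time $\phi^{-1+o(1)}$. No network in the perturbation region used by Zou et al. attains our margin. Large steps thus give an exponential advantage over infinitesimal ones.
- We describe exactly what the large steps do. In every second layer they switch off all neurons that have fired so far. Beyond the first two layers, the network that remains still has its initial weights. Its neurons were selected for being silent on nonnegative vectors, so their weights are biased toward negative values. This bias makes the features shrink faster than the differences between them, and $O(\log(n/\phi))$ layers pull the two classes apart.

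Section 2 reviews related work and Section 3 gives the setting. Section 4 states the results and Section 5 proves them, with three technical theorems deferred to the appendices. Section 6 concludes.

## 2 Related Work

**Training near initialization.** Following Li and Liang (2018), global convergence for deep ReLU networks was proved by Zou et al. (2018) and Allen-Zhu et al. (2019). Zou and Gu (2019) reduced the width for GD with the square loss to $\tilde O(n^8L^{12}\phi^{-4})$. For data with tangent kernel margin $\gamma$, Chen et al. (2021) need width $\tilde O(L^{22}\gamma^{-8})$, and Li et al. (2025) improve this to $\tilde O(L^{16}\gamma^{-8})$ for optimization. Separation alone only guarantees a margin polynomial in $\phi$. Our Appendix C adapts the argument of Zou et al. and Allen-Zhu et al. that few activations change under a small perturbation.

**Depth and conditioning.** Poole et al. (2016) identified a chaotic phase of random networks in which nearby inputs separate exponentially. ReLU networks with independent centered weights have no such phase, but anti-correlated weights create one (Singh and Sreejith, 2021). The idea of using logarithmic depth to remove the separation from the iteration count comes from Agarwal, Awasthi and Kale (2021), the work closest to ours. They change the activation by centering it. Their width is polynomial in the inverse separation when only the top layer is trained, and their result for all layers assumes a smooth bounded activation. In our setting, SGD itself produces the expansion from a standard ReLU network.

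**Large steps and few steps.** Benefits of large learning rates have been shown for particular data models (Li et al., 2019; Ahn et al., 2023), and one large step can learn features in two-layer networks (Ba et al., 2022; Damian et al., 2022). Daniely (2020) showed that one gradient step memorizes random Gaussian data. Our last phase uses the same principle, namely that the gradients of different examples interfere little.

## 3 Problem Setup and Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $u_I$ for the restriction of $u$ to a set $I$, and $a=b\pm r$ for $\|a-b\|\le r$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Theta(\cdot)$ hides such constants. A vector $u$ has *constant mass* on $I$ if $\|u_I\|\ge c\|u\|$.

"With high probability" means with probability at least $1-m^{-D}$, where $m$ is the width and $D$ can be any fixed number at the price of changing other constants. We intersect polynomially many such events without comment.

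### 3.2 Problem Setup

The training set is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$. The network is
$$f_W(x)=v^\top\sigma(W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots)),$$
where $\sigma$ is the ReLU and every hidden layer has width $m$. The vector $v\in\{\pm1\}^m$ is fixed and has equally many entries of each sign. The training loss is $L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i))$.

**Assumption 3.1.** The loss is differentiable, $\ell'<0$ everywhere, and $1/4\le-\ell'\le4$ on $[-1,1]$.

The cross-entropy and exponential losses qualify.

**Assumption 3.2.** All inputs are unit vectors, and $\langle x_i,x_{i'}\rangle\ge1/2$ for all $i,i'$. Some positive example $x_+$ and some negative example $x_-$ satisfy $\|x_+-x_-\|\ge1/5$.

**Assumption 3.3.** If $y_i\ne y_{i'}$, then $\|x_i-x_{i'}\|\ge\phi$.

Assumption 3.2 is only a normalization. Given raw points $u_i$ carrying both labels, translate and scale them so that $u_1=0$ and $\max_i\|u_i\|=1$. Then put $x_i=(u_i,2)/\|(u_i,2)\|$. This last map changes distances by at most a constant factor, and all inner products are at least $3/5$. Two of the points are more than $2/5$ apart, so the triangle inequality gives $x_+$ and $x_-$. If the raw coordinates are integers of at most $b$ bits and no point has two labels, then $\log(1/\phi)=O(b+\log d)$.

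### 3.3 Optimization Algorithms

**Gaussian initialization.** All entries of $W^{(0)}$ are independent $N(0,2/m)$, as in Zou et al. (2018).

**Stochastic gradient descent.** Every step updates all layers with a common positive step size:
$$W^{(t+1)}=W^{(t)}-\eta_tG^{(t)},\qquad G^{(t)}=\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\nabla_W\ell\big(y_if_{W^{(t)}}(x_i)\big).$$

**Warm-up.** Let $H=m^{C_0}$ for an absolute constant $C_0$. Steps $t=0,1,2,3$ use the single examples $x_+,x_+,x_+,x_-$. Their step sizes are $\eta_t=\lambda_t/\|G^{(t)}\|_F$, where the step lengths are
$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(H^2,H^5,H^8,H^9).$$
A step with zero gradient is skipped.

**Main phase.** We then take $K\ge1$ steps with minibatches of size $B$ and the constant step size
$$\eta=\frac{n\log m}{K}\cdot\frac{\|h_L(x_+)\|}{\|\nabla_Wf(x_+)\|_F^2}.\tag{3.1}$$
Here $h_L$ is the output of the last hidden layer, and both norms are evaluated at $W^{(4)}$. We call the minibatches *balanced* if every example occurs in them at least $KB/(2n)$ times. This covers full-batch GD and any number of complete epochs. It also covers independent sampling, with high probability, when $KB\ge Cn\log m$.

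### 3.4 Preliminaries

For an input $h_0=x$, put $z_l=W_lh_{l-1}$, $h_l=\sigma(z_l)$ and $D_l=\mathrm{Diag}(\mathbb 1\{z_l>0\})$. A neuron is *active* if its preactivation is positive. The backward vectors are $b_L=D_Lv$ and $b_l=D_lW_{l+1}^\top b_{l+1}$. For every $l$,
$$\nabla_{W_l}f=b_lh_{l-1}^\top,\qquad\langle b_l,W_lh_{l-1}\rangle=f.\tag{3.2}$$
A subscript $i$ refers to the input $x_i$. A superscript $t$ refers to *pass* $t$, the forward and backward computation in warm-up step $t$.

## 4 Main Theory

### 4.1 Stochastic Gradient Descent

**Theorem 4.1.** There are absolute constants $C_0,C_1$ with the following property. Let Assumptions 3.1–3.3 hold, and let $L$ and $m$ be even with
$$L\ge C_1\log(m/\phi),\qquad m\ge C_1n^8L^{16}\log^5m.$$
With probability at least $1-1/m$ over the initialization, for every $K\ge1$ and all balanced minibatches, the network $W^{(4+K)}$ satisfies
$$y_if(x_i)\ge\|h_{L,i}\|>0\quad\text{for all }i\in[n].\tag{4.1}$$
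In particular, it has zero training error.

**Remark 4.2.** The conditions hold for some $L=O(\log(n/\phi))$ and $m=\tilde O(n^8\log^{16}(n/\phi))$. With $K=1$ and $B=n$, training takes five steps and $\mathrm{poly}(n,d,\log(1/\phi))$ arithmetic operations. By Section 3.2, this number is polynomial in the bit length of any consistent dataset.

The margin in (4.1) is measured relative to the norm of the features. That norm is small at the end of training, so Theorem 4.1 does not assert a small loss. A small loss follows if the initial weights are larger by a constant factor.

**Corollary 4.3.** In the setting of Theorem 4.1, multiply the initial weights and the four lengths $\lambda_t$ by a sufficiently large absolute constant. After the warm-up, take one step on each example. Give each step the length $(\log m)\|h_L(x_+)\|/\|\nabla_Wf(x_+)\|_F$, evaluated at $W^{(4)}$. With probability at least $1-1/m$, the final loss is at most $\ell(2^L)$. For cross-entropy this is at most $\exp(-2^L)$.

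### 4.2 Gradient Flow

Consider the following six points on the unit circle. Two centers $x_a,x_b$ lie at angles $\pm1/4$ from $(0,1)$ and have label $-1$. The two points at distance $\phi$ from each center have label $+1$. For $\phi\le1/10$, Assumptions 3.2 and 3.3 hold. By gradient flow we mean any solution of $\dot W\in-\partial L_S(W)$ started at $W^{(0)}$, where $\partial$ is the Clarke subdifferential.

**Theorem 4.4.** Consider this dataset with the cross-entropy loss. Let $L\ge2$, $m\ge CL^{23}\log^5m$ and $\phi\le m^{-3}$, and put $\tau=cL^{-11}\log^{-3/2}m$. With probability at least $1-1/m$:

1. No $W$ with $\max_l\|W_l-W_l^{(0)}\|\le\tau/2$ satisfies (4.1).
2. Gradient flow stays in this region until time $1/(m^2\phi)$. Its training error is $1/3$ at every time in $[1,1/(m^2\phi)]$.

**Remark 4.5.** As $\phi\to0$, both theorems apply to one network with $L=\Theta(\log(1/\phi))$ and $m=\mathrm{polylog}(1/\phi)$. Five steps fit the data, while gradient flow stalls for time $\phi^{-1+o(1)}$.

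## 5 Proof of the Main Theory

The proof of Theorem 4.1 has five steps.

1. We find the exact law of the weights of neurons that stay silent during the warm-up (Lemma 5.1).
2. We show that the warm-up reduces every second layer to these neurons (Theorem 5.2).
3. We show that the pruned network expands angles, so that gradients of oppositely labeled examples are nearly orthogonal (Lemma 5.3 and Theorem 5.4).
4. We show that these gradients are stable under perturbation (Theorem 5.5).
5. We add up the updates of the main phase.

Let $U_l$ be the set of neurons in layer $l$ that are inactive in all four passes, and let $U_0=\emptyset$. Let $\mathcal F$ be the $\sigma$-field generated by these sets and the blocks $W_l^{(0)}[U_l^c,U_{l-1}^c]$. For $l\ge2$, let $\nu_l$ be the standard Gaussian measure on $\mathbb R^m$ conditioned on the cone
$$\mathcal K_l=\{w:\langle w,h^t_{l-1}\rangle\le0\text{ for }t=0,1,2,3\}.$$

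**Lemma 5.1.** The four passes are $\mathcal F$-measurable. Given $\mathcal F$, the initial matrices are independent, and for $l\ge2$ the following hold.

1. The entries of $W_l^{(0)}$ in the columns $U_{l-1}$ are independent $N(0,2/m)$.
2. The rows of $\sqrt{m/2}\,W_l^{(0)}$ indexed by $U_l$ are independent with law $\nu_l$.
3. The density of $\nu_l$ with respect to the standard Gaussian measure is at most $16$.

*Proof.* Fix candidate sets $U_l$, and run the warm-up on the network with these neurons deleted. This run depends only on the stated blocks.

An inactive neuron contributes nothing to a pass, and its incoming and outgoing weights receive no update. By induction over passes and layers, the candidates are the true silent sets exactly when two conditions hold. First, every remaining neuron is active at least once in the smaller run. Second, every deleted row has nonpositive inner product with its four input vectors from that run.

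Given the blocks, the second condition restricts each deleted row separately and does not involve the columns $U_{l-1}$. This proves the independence and parts 1 and 2. The vectors $h^t_{l-1}$ are nonnegative, so $\mathcal K_l$ is an intersection of four decreasing events, each of probability at least $1/2$. Decreasing events in independent coordinates are positively correlated (Harris's inequality), which gives part 3. ∎

Given sets $V_l\subseteq[m]$, the *pruned network* is obtained from $W^{(4)}$ by deleting the neurons outside $V_l$ in each layer.

**Theorem 5.2.** With high probability there are $\mathcal F$-measurable sets $V_l$, together with $\mathcal F$-measurable *guard sets* inside $V_1$ and inside $V_l$ for each even $l<L$, such that the following hold.

1. $V_l=U_l$ for odd $l\ge3$, and $V_l=[m]$ for even $l\ge4$. Each guard set, and each $U_l$ with $l\ge2$, has at least $cm$ elements. For all $l$ we have $\langle\mathbf 1,h_l^0\rangle\ge c\sqrt m\|h_l^0\|>0$. The second matrix of the pruned network has norm at most $C$.
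2. Change the weights of the pruned network arbitrarily, and keep the other entries of $W^{(4)}$. Suppose its features on $x_i$ satisfy $\|(h_{l,i})_I\|\ge\|h_{l,i}\|/m>0$ for every guard set $I$ of every layer $l$. Then all deleted neurons have negative preactivation on $x_i$. The full and pruned networks thus have the same output and gradient there.
3. There is $a_1\in[H^{-2},1/m]$ such that the following hold in layers $l\le3$ of the pruned network, for every $i$. We have $a_1\|h_{l,i}\|=\Theta(1)$, every coordinate of $a_1z_{l,i}$ has absolute value at least $H^{-2}$, and $h_{l,i}$ has constant mass on each guard set of its layer. If $y_i\ne y_{i'}$, the angle between $h_{3,i}$ and $h_{3,i'}$ is at least $\phi/H^2$.

By part 1, the pruned network has its initial weights in all layers $l\ge3$, so Lemma 5.1 gives their law. The next lemma is the source of the expansion.

For odd $l\ge5$, let $S_l$ be the span of the four vectors $h^t_{l-1}$. Let $\mu_l$ be the projection of $\mathbf 1/\sqrt{\pi m}$ onto $S_l$, so that $\|\mu_l\|^2\le1/\pi$. Take any unit vector $e$ whose projection onto $S_l$ is $\mu_l$. For $w\sim\nu_l$, define
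$$Y=\langle w,e\rangle,\qquad\alpha_l=\mathbb P(Y>0),\qquad\rho_l^2=\mathbb E[Y^2\mid Y>0].$$
Then $Y=\langle w,\mu_l\rangle+\sqrt{1-\|\mu_l\|^2}\,\xi$ with $\xi$ an independent standard Gaussian, so the choice of $e$ does not matter.

**Lemma 5.3.** Under Theorem 5.2(1), $c\le\alpha_l\le1/2$ and $c\le\rho_l\le1-c$.

*Proof.* Let $\varphi$ be the standard normal density. For a standard Gaussian vector $g$, let $q(t)=\mathbb P(g\in\mathcal K_l\mid\langle g,e\rangle=t)$. The density of $Y$ is proportional to $q\varphi$ and is at most $16q\varphi$.

Each vector $h$ defining the cone has $\langle e,h\rangle=\langle\mathbf 1,h\rangle/\sqrt{\pi m}\ge0$. Hence $q$ is nonincreasing, and $\alpha_l\le1/2$. For $h=h^0_{l-1}$ this inner product is at least $c\|h\|$, so $q(t)\le\mathbb P(\xi\ge ct)$ for $t\ge0$.

Since $\mathbb E\langle w,\mu_l\rangle^2\le16$, we have $\mathbb P(Y>1)\ge c$. Therefore $\alpha_l$, $\rho_l$ and $q(1)$ are all at least $c$. Finally, $\int_0^\infty(1-t^2)\varphi(t)\,dt=0$ gives
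$$1-\rho_l^2=\frac{\int_0^\infty(1-t^2)(q(t)-q(1))\varphi(t)\,dt}{\int_0^\infty q(t)\varphi(t)\,dt}.$$
The integrand in the numerator is nonnegative, and $q(t)\le q(1)/2$ for $t\ge C$. So the ratio is at least $c$. ∎

We now rescale the layers, for the analysis only. Put $k_l=\alpha_l|U_l|$ for odd $l\ge5$, and $k_l=m/2$ for all other $l\ge2$. Put $a_l=\sqrt{m/(2k_l)}\in[1,C]$ for $l\ge2$. Let $\hat W_l$ be $a_l$ times the $l$-th pruned matrix. Hats refer to this rescaled network, whose output is $\hat f=af$ with $a=\prod_la_l$. Define
$$N_l=\prod_{5\le r\le l,\ r\text{ odd}}\rho_r.$$
Then $\sum_lN_l\le C$ and $c^L\le N_L\le e^{-cL}$. We choose $C_1$ after $C_0$, large enough that $N_L\le H^{-3}$.

Put $\hat W_{L+1}=v^\top/\sqrt m$. For each training input and $1\le r<l\le L+1$, let
$$T_{l,r}=\hat W_lD_{l-1}\hat W_{l-1}\cdots D_{r+1}\hat W_{r+1}.$$
Also define
$$\Gamma_{ii'}=\sum_la_l^2\big\langle\nabla_{\hat W_l}\hat f(x_i),\nabla_{\hat W_l}\hat f(x_{i'})\big\rangle.$$

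**Theorem 5.4.** Fix $\beta\ge m^{-1/2}$ and $1\le s\le cm/(L^2\log m)$. With high probability the following hold for all training inputs.

1. $\|\hat h_{l,i}\|=\Theta(N_l)$ and $|\hat f(x_i)|\le CN_L\sqrt{\log m}$. The features have constant mass on all guard sets.
2. In each layer $l\ge4$, at most $C\beta m$ coordinates of $\hat z_{l,i}$ have absolute value at most $\beta N_L/\sqrt m$.
3. $\|T_{l,r}\|\le CL$. If $r\ge4$, every submatrix of $T_{l,r}$ with at most $s$ columns has norm at most $C$. If the submatrix also has at most $s$ rows, its norm is at most $C\sqrt{s\log m/m}$.
4. $\|\nabla\hat f(x_i)\|_F\le C\sqrt m$, $\Gamma_{ii}=\Theta(m)$, and $y_iy_{i'}\Gamma_{ii'}\ge-CL^2\sqrt{nm\log m}$.

**Theorem 5.5.** Fix $\omega\ge m^{-1/2}$ such that $\zeta:=L^2\omega^{1/3}\sqrt{\log m}\le c$. With high probability, all weights $\tilde W$ of the pruned architecture with $\max_l\|\tilde W_l-\hat W_l\|\le\omega N_L/L^2$ satisfy, for all $l$ and $i$,
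$$\|\tilde h_{l,i}-\hat h_{l,i}\|\le C\omega N_L,\qquad\|\nabla\tilde f(x_i)-\nabla\hat f(x_i)\|_F\le C\zeta\sqrt m.$$

### 5.1 Proof of Theorem 4.1

Put $\Xi=nN_L\log m/m$ and $\omega=C'nL^2\log m/\sqrt m$, where $C'$ is a large constant. Then
$$(n\zeta)^6=C'^2n^8L^{16}\log^5m/m.$$
So $n\zeta$ is as small a constant as we wish when $C_1$ is large.

Consider the ball of Theorem 5.5. Inside it, the features keep constant mass on the guard sets. By Theorem 5.2(2), SGD on the full network coincides there with SGD on the pruned network. Inside the ball we also have $|f(x_i)|\le C\sqrt mN_L/a\le1$, so $-\ell'\in[1/4,4]$.

By (3.1) and Theorem 5.4, $\eta K/a=\Theta(\Xi)$. In the rescaled coordinates, a step taken inside the ball adds
$$a_l^2\sum_i\theta_{t,i}\,y_i\nabla_{\tilde W_l}\tilde f(x_i)$$
to layer $l$. Each occurrence of $i$ in the minibatch contributes $\eta|\ell'|/(aB)=\Theta(\Xi/(KB))$ to $\theta_{t,i}$. The gradients have norm at most $C\sqrt m$, so the total movement is at most $C\Xi\sqrt m\le\omega N_L/L^2$. By induction, all iterates stay in the ball.

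Let $\theta_i=\sum_t\theta_{t,i}$. Then $\sum_i\theta_i\le C\Xi$, and balance gives $\theta_i\ge c\Xi/n$. Along the segment between two iterates, the output is continuous and piecewise polynomial, and (3.2) gives its derivative almost everywhere. Integrating along the segments and using Theorems 5.4 and 5.5, we find at the final iterate
$$y_i\tilde f(x_i)\ge y_i\hat f(x_i)+\sum_{i'}\theta_{i'}y_iy_{i'}\Gamma_{ii'}-C\zeta m\Xi\ge-CN_L\sqrt{\log m}+\Big(\frac cn-C\zeta\Big)m\Xi.$$
Here we used $L^2\sqrt{n\log m/m}\le\zeta$. The right side is at least $cN_L\log m$, while $\|\tilde h_{L,i}\|=\Theta(N_L)$. Dividing by $a$ proves (4.1). ∎

*Proof of Corollary 4.3.* First take the multiplier to be $1$. The prescribed steps are those of the main phase with $K=n$ and $B=1$, except that $|\ell'|$ is replaced by a ratio of two gradient norms. This ratio is $\Theta(1)$ inside the ball, so the proof above applies. It gives $y_if(x_i)\ge cN_L/a\ge c^L$.

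With a multiplier $\varsigma$, homogeneity shows that every iterate is multiplied by $\varsigma$. The margins are then at least $(c\varsigma)^L\ge2^L$. ∎

### 5.2 Proof of Theorem 4.4

We apply Theorems 5.1 and 5.3 of Zou et al. (2018) to the two centers, with auxiliary opposite labels and separation parameter $c/L$. They give the following with high probability.

- At initialization, $\|W_l\|\le C$. On both centers, $\|h_l\|\in[0.9,1.1]$ and $|f|\le C\sqrt{\log m}$. In every layer, the angle between the features of the two centers is at least $c/L$.
- If $W$ and $W'$ are within spectral distance $\tau$ of $W^{(0)}$ in every layer, their features on each center satisfy $\|h_l-h_l'\|\le CL\sum_r\|W_r-W_r'\|$.

Replacing a center $x$ by a neighbor $x'$ has the same effect as adding $W_1(x'-x)x^\top$ to $W_1$. This matrix has norm at most $C\phi$. So throughout the region of the theorem, features within a cluster differ by at most $CL\phi$. Outputs within a cluster differ by at most $C\delta$, where $\delta=\sqrt mL\phi$. Since $\|h_L\|\ge1/2$, part 1 follows.

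Let $\psi(t)=(2\ell(t)+\ell(-t))/3$. Its minimum $\psi_*$ is attained at $\log2$, and $\psi'^2\ge c\min\{1,\psi-\psi_*\}$. In the region,
$$E:=L_S-\psi_*=\tfrac12\psi(f(x_a))+\tfrac12\psi(f(x_b))-\psi_*\pm C\delta.\tag{5.1}$$

By the angle bound, with high probability at least $cm/L$ neurons of layer $L$ start with preactivation above $c/(L\sqrt m)$ on $x_a$ and below $-c/(L\sqrt m)$ on $x_b$. In the region, the vector $z_L$ of each of the six points is within $CL^2\tau$ of the initial vector of its center. This can change the sign of at most $CL^6\tau^2m$ of these neurons.

Thus at least $cm/L$ neurons $j$ are strictly active on the first cluster and strictly inactive on the second. For such $j$, row $j$ of layer $L$ in every Clarke subgradient $g$ equals
$$\tfrac12v_j\psi'(f(x_a))h_{L-1}(x_a)\pm C\delta.$$
The same holds with the clusters exchanged. Hence, for a large constant $C'$,
$$\|g\|_F^2\ge(cm/L)\min\{1,E\}\qquad\text{whenever }E\ge C'\delta.$$

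The loss is locally Lipschitz and definable in an o-minimal structure, so $\dot E=-\|\dot W\|_F^2$ almost everywhere along the flow (Davis et al., 2020). Initially $E\le C\sqrt{\log m}$. Until $E$ reaches $C'\delta$, the flow therefore travels at most $C\sqrt{L\log m/m}\le\tau/8$.

Afterwards, (5.1) shows that $E$ can fall by at most $C\delta$ inside the region. By Cauchy–Schwarz, the flow travels at most $\sqrt{C\delta/(m^2\phi)}\le\tau/8$ more before time $1/(m^2\phi)$. So it stays in the region until then.

By time $1$, the gradient bound has brought $E$ below a small constant. From then on, (5.1) forces all six outputs to be close to $\log2$. Exactly the two centers are misclassified. ∎

## 6 Conclusions and Future Work

SGD does not need a cost polynomial in $1/\phi$ to train a standard deep ReLU network. Four large steps turn the network into one that separates the classes within logarithmically many layers, and one further step fits the labels.

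The result has limits. The warm-up uses prescribed examples and steps far larger than those used in practice. The analysis assumes exact arithmetic, does not optimize the exponents of $n$ and $L$, and concerns only the training set. The lower bound covers gradient flow and does not cover every discrete schedule with small steps. It would be interesting to know whether a constant large step size with uniformly sampled examples produces the same expansion.

## Appendix A: Proof of Theorem 5.2

In this appendix $W_l$ denotes the initial matrix and $w_{l,j}$ its rows. With high probability $\|W_l\|\le C$ for $l\ge2$, and $\|W_1x_i\|\le C$. A bar denotes normalization to unit length.

We write $O^*(r)$ for a quantity of norm at most $m^Cr$, and $\Theta^*(r)$ for a number in $[m^{-C}r,m^Cr]$. The hidden exponents do not depend on $C_0$ or on the layer. We take $C_0$ large compared with all of them, so a factor of $H$ outweighs any hidden factor.

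By (3.2), step $t$ adds $\lambda_{t,l}\,\bar b^t_l(\bar h^t_{l-1})^\top$ to layer $l$ for $t\le2$, and subtracts it for $t=3$. Here $\lambda_{t,l}=\lambda_t\|\nabla_{W_l}f\|_F/\|\nabla_Wf\|_F$, evaluated in pass $t$.

### A.1 The First Pass

Bernstein's inequality, applied layer by layer, gives $\|h^0_l\|\in[1/2,2]$. Since $v$ is balanced, $|f|\le C\sqrt{\log m}$.

Given the forward pass, the part of $W_{l+1}$ acting orthogonally to $h^0_l$ is Gaussian and independent of $b^0_{l+1}$. By (3.2),
$$W_{l+1}^\top b^0_{l+1}=g+\big(f/\|h_l^0\|-\langle g,\bar h^0_l\rangle\big)\bar h^0_l,\qquad g\sim N\big(0,\tfrac2m\|b^0_{l+1}\|^2I\big).$$
If $\|b^0_{l+1}\|=\Theta(\sqrt m)$, the second term has norm $O(\sqrt{\log m})$. Downward induction gives $\|b^0_l\|=(1\pm C\sqrt{\log m/m})\|b^0_{l+1}\|=\Theta(\sqrt m)$. Thus $\lambda_{0,l}=\Theta^*(\lambda_0)$.

The same representation shows that, for each choice of sign, at least $cm$ neurons have $(\bar h^0_l)_j\ge c/\sqrt m$ and $\pm(\bar b^0_l)_j\ge c/\sqrt m$. In particular $\langle\mathbf 1,\bar h^0_l\rangle\ge c\sqrt m$. By Gaussian anti-concentration, the coordinates of $\bar h^0_l$ and $\bar b^0_l$ at all active neurons have absolute value $\Theta^*(1)$.

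Let $P_l$ be the active set, which has $(1\pm c)m/2$ elements. Let $A_l\subseteq P_l$ be the set where $b^0_l$ is positive. Let $p_l$ and $q_l$ be the normalized restrictions of $b_l^0$ and $h_l^0$ to $A_l$. Each of $p_l,q_l$ has inner product at least $c$ with each of $p_l,q_l,\bar h_l^0,\bar b_l^0$.

### A.2 The Remaining Passes

We assign a *birth time* to each neuron, which will be the first pass in which it is active.

- Neurons in $P_l$ are born at time $0$.
- For $l\ge2$, a neuron $j\notin P_l$ is born at time $1$ if $\langle w_{l,j},p_{l-1}\rangle>0$. Otherwise it is born at time $2$ if $\langle w_{l,j},q_{l-1}\rangle>0$.
- The neurons in $Q=\{j\notin P_1:\langle w_{1,j},x_-\rangle>0\}$ are born at time $3$.
- All other neurons are never born.

For $l<L$, define the predicted directions $(\check h^t_l,\check b^t_l)$ to be $(p_l,q_l)$ for $t=1,3$, and $(q_l,p_l)$ for $t=2$. Let $\check b^t_L$ be the normalized restriction of $v$ to the neurons that are born at time $t$, or are born earlier and have $v_j=1$. For $l<L$ and $j\notin P_l$, put $\gamma^t_{l,j}=(W_{l+1}^\top\check b^t_{l+1})_j$.

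A neuron born at time $k$ has *type* $(k,+)$ or $(k,-)$. The sign is that of $v_j$ in layer $L$. In the other layers it is that of $(b_l^0)_j$ if $k=0$, and that of $\gamma^k_{l,j}$ if $k\ge1$. Write $Q^-$ for the set of type $(3,-)$.

Apply the argument of Lemma 5.1 to the first pass alone. Condition on the sets $P_l$ and the blocks between them, which determine $p_l$ and $q_l$. The rows outside $P_l$ are then independent Gaussians conditioned on $\langle w,h^0_{l-1}\rangle\le0$. The columns outside $P_{l-1}$ are unconditioned.

Reveal $W_1$ and the columns $P_{l-1}$ of each $W_l$. This determines the birth times. For $l\ge2$, the neurons outside $P_l$ are born at time $1$ independently with probability at least $c$, because $\bar h^0_{l-1}$ has constant mass outside the support of $p_{l-1}$. They are never born with probability at least $1/4$, by Harris's inequality. Also $|Q|\ge cm$ with high probability, by Assumption 3.2.

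After this, the numbers $\gamma^t_{l,j}$ are $N(0,2/m)$ and independent across $j$. So with high probability:

- $|Q^-|\ge cm$, and each layer $2\le l<L$ has at least $cm$ neurons of type $(1,+)$;
- each layer $l\ge2$ has at least $cm$ neurons that are never born;
- for $j\notin P_l$, the numbers $\gamma^t_{l,j}$, $\langle w_{l,j},p_{l-1}\rangle$ and $\langle w_{l,j},q_{l-1}\rangle$ have absolute value $\Theta^*(1)$, and so do all $\langle w_{1,j},x_i\rangle$.

Put $\epsilon_0=1$ and $\epsilon_k=1/\lambda_{k-1}$ for $k\ge1$.

**Lemma A.1.** The following hold for $t=1,2,3$.

1. A neuron is active in pass $t$ exactly when it is born at time $t$ or has type $(k,+)$ with $k<t$.
2. For $l<L$, an active neuron of type $(k,\pm)$ has $(\bar h^t_l)_j=\Theta^*(\epsilon_k)$ and $\pm(\bar b^t_l)_j=\Theta^*(\epsilon_k)$.
3. $\bar h^t_l=\check h^t_l+O^*(1/H)$ for $l<L$, and $\bar b^t_l=\check b^t_l+O^*(1/H)$ for all $l$.
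4. $\lambda_{t,l}=\Theta^*(\lambda_t)$.

*Proof.* Section A.1 gives parts 1, 2 and 4 for $t=0$. We use induction on $t$, and within each pass on the layers.

*Forward.* The preactivation on the normalized input is
$$W_l\bar h^t_{l-1}+\sum_{s<t}\lambda_{s,l}\langle\bar h^s_{l-1},\bar h^t_{l-1}\rangle\,\bar b^s_l.\tag{A.1}$$
The inner products lie in $[c,1]$. This follows from part 3 in the previous layer, or from Assumption 3.2 when $l=1$.

Consider a neuron born at time $k<t$. All nonzero terms of the sum have the sign of its type. Their total size is $\Theta^*(\lambda_{t-1}\epsilon_k)$ for sign $+$ and $\Theta^*(\lambda_k\epsilon_k)$ for sign $-$, with $\epsilon_k$ replaced by $1$ in layer $L$. Since $\lambda_k\epsilon_k\ge H^2$, the sum determines the sign of the preactivation.

For any other neuron the sum vanishes. Its preactivation is $\langle w_{l,j},\check h^t_{l-1}\rangle+O^*(1/H)$, with the input in place of $\check h^t_0$ when $l=1$. It has absolute value $\Theta^*(1)$, and it is positive exactly when the neuron is born at time $t$. In particular, no new neuron fires in layers $l\ge2$ during pass 3, because $\check h^3=\check h^1$. This proves part 1.

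The term $s=t-1$ exceeds the rest of (A.1) in norm by a factor of at least $\Theta^*(H)$. For $l<L$, the output therefore has norm $\Theta^*(\lambda_{t-1})$. Its direction is within $O^*(1/H)$ of that of $\sigma(\bar b_l^{t-1})$, and hence of $\check h^t_l$. Dividing by the norm gives the forward half of part 2.

These estimates use the previous layer only through the constant bounds on the inner products and through the anti-concentration bounds. So the hidden exponents do not grow with $l$.

*Backward.* Part 1 gives $\bar b^t_L=\check b^t_L$. For $l<L$, the vector $b^t_l$ is a positive multiple of
$$D_l^t\Big(W_{l+1}^\top\bar b^t_{l+1}+\sum_{s<t}\lambda_{s,l+1}\langle\bar b^s_{l+1},\bar b^t_{l+1}\rangle\,\bar h^s_l\Big).\tag{A.2}$$
The inner products again lie in $[c,1]$. In the last layer, this is because all neurons active in two different passes have $v_j=1$, and they include $A_L$.

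In (A.2), a neuron of type $(k,+)$ with $k<t$ has coordinate $\Theta^*(\lambda_{t-1}\epsilon_k)$. A neuron born at time $t$ has coordinate $\gamma^t_{l,j}+O^*(1/H)$. The norm is $\Theta^*(\lambda_{t-1})$. The direction is within $O^*(1/H)$ of that of $D^t_l\bar h^{t-1}_l$, and hence of $\check b^t_l$. This completes parts 2 and 3.

Finally, the inner product of (A.1) with $\bar b^t_l$ is $\Theta^*(\lambda_{t-1})$. By (3.2), $\|b^t_l\|\|h^t_{l-1}\|=\Theta^*(f/\lambda_{t-1})$ in every layer. This proves part 4. ∎

### A.3 The Deleted Neurons

By Lemma A.1, $U_l$ is the set of neurons that are never born, and the types are $\mathcal F$-measurable. Set $V_1=Q^-\cup U_1$ and $V_2=[m]\setminus A_2$, and define the other $V_l$ as in the theorem. The guard set of layer 1 is $Q^-$. The guard sets of an even layer $l<L$ are the sets of types $(0,-)$ and $(1,+)$.

*Layer 1.* Consider a training input $x_i$. A neuron of type $(0,-)$ has preactivation $-\Theta^*(H^2)$. A neuron of type $(0,+)$ has preactivation $O^*(H^8)-\Theta^*(H^9)<0$.

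For $j\in Q$, write $\gamma_j=\gamma^3_{1,j}$. By (A.2), the new row is $w_{1,j}-\kappa(\gamma_j+O^*(1/H))x_-$, where $\kappa=\Theta^*(H)$ does not depend on $j$. Its preactivation is
$$-\kappa\gamma_j\langle x_-,x_i\rangle+O^*(1).\tag{A.3}$$
This is positive on $Q^-$ and negative on $Q\setminus Q^-$.

*Layer 2.* The columns $U_1$ are unchanged, and the columns $Q^-$ change only in the last step. There, the entries in rows $A_2$ change by $-\Theta^*(H^9\epsilon_3)=-\Theta^*(H)$. So $A_2$ has negative preactivations whenever the guard condition of layer 1 holds. The other entries change by $O^*(H^9\epsilon_1\epsilon_3)=O^*(1/H)$. Thus the second pruned matrix is within $O^*(1/H)$ of a submatrix of $W_2$.

*Odd layers $l\ge3$.* Let $u\ge0$ be a unit vector satisfying the guard conditions of layer $l-1$. Then $\langle\bar h^0_{l-1},u\rangle\ge\Theta^*(1)$, and $\langle\bar h^t_{l-1},u\rangle\ge\Theta^*(H^{-2})$ for $t=1,2,3$.

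The initial weights contribute at most $C$ to any preactivation on $u$. For types $(0,-)$, $(1,-)$ and $(2,-)$, the single update contributes at most $-\Theta^*(H^2)$, $-\Theta^*(H^{5-2-2})$ and $-\Theta^*(H^{8-5-2})$ respectively. These preactivations are therefore negative.

Now put $o=\langle\bar h^3_{l-1},u\rangle$. The vectors $\bar h^2_{l-1}$ and $\bar h^3_{l-1}$ have coordinates of the same order, except on type $(2,-)$. Hence $\langle\bar h^2_{l-1},u\rangle=O^*(o+H^{-5})=O^*(o)$. A neuron of type $(k,+)$ has preactivation at most
$$C+\epsilon_k\big[O^*(H^5)+O^*(H^8o)-\Theta^*(H^9o)\big].$$
This is negative, since $o\ge\Theta^*(H^{-2})$ and $\epsilon_k\ge H^{-5}$. Parts 1 and 2 of the theorem follow.

### A.4 The First Three Layers

Let $r$ be the unit vector supported on $Q^-$ and proportional to $(-\gamma_j)_j$. By (A.3), $\bar h_{1,i}=r+O^*(1/H)$. The norms $\|h_{1,i}\|$ are $\Theta^*(H)$ and agree up to a constant factor. Take $a_1=1/\|h_{1,1}\|$.

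The numbers $\gamma^t_{1,j}$ involve only the rows $A_2$ of $W_2$. So the block $W_2[V_2,Q]$ is independent of everything revealed in Section A.2. The numbers $\langle w_{2,j},r\rangle$, $j\in V_2$, are therefore independent $N(0,2/m)$. Up to $O^*(1/H)$, they are the preactivations of layer 2 on every $\bar h_{1,i}$.

This gives the claims of part 3 for layers 1 and 2. It also shows that all $\bar h_{2,i}$ agree up to $O^*(1/H)$, that they have constant mass on $U_2$, and that at least $cm$ neurons of $U_2$ are active on every input.

For layer 3, condition on $\mathcal F$, $W_1$ and $W_2$. Under $\nu_3$, the coordinates in $U_2$ are standard Gaussian and independent of the others. The others contribute at most $C$ in absolute value to $\langle w,\bar h_{2,1}\rangle$, with probability at least $1/2$. Hence $\langle w,\bar h_{2,1}\rangle\ge1$ with probability at least $c$. So at least $cm$ neurons of $U_3$ are active on every input, and $\|h_{3,i}\|=\Theta(\|h_{2,i}\|)$. The bound on preactivations follows from Lemma 5.1(3) and anti-concentration.

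It remains to bound the angles. Let $\|u\wedge u'\|$ be the area of the parallelogram spanned by $u$ and $u'$. It is at least the absolute value of every $2\times2$ minor of the matrix $(u,u')$.

Let $y_i\ne y_{i'}$. Put $\tilde x_i=x_i/\langle x_-,x_i\rangle$ and $\Delta=\tilde x_{i'}-\tilde x_i$. Then $\Delta\perp x_-$. Also $\|\Delta\|\ge\phi$, since projection onto the unit ball does not increase distances. For distinct $j,j'\in Q^-$, the corresponding minor of $(h_1(\tilde x_i),h_1(\tilde x_{i'}))$ equals
$$-\kappa\big(\gamma_j\langle w_{1,j'},\Delta\rangle-\gamma_{j'}\langle w_{1,j},\Delta\rangle\big)+O^*(\|\Delta\|).$$
Given $W_1$, the $\gamma_j$ with $j\in Q$ are independent Gaussians. So with high probability the expression in parentheses has absolute value $\Theta^*(\|\Delta\|)$, for all pairs in $Q$. Therefore $\|h_{1,i}\wedge h_{1,i'}\|\ge\Theta^*(H\phi)$.

For $l=2,3$, condition on $\mathcal F$ and the earlier layers. Two Gaussian rows applied to $u,u'$ give a minor distributed as $(2/m)\|u\wedge u'\|$ times a standard Gaussian $2\times2$ determinant, which has bounded density. By Lemma 5.1, with high probability every pair of rows in $U_l$ gives a minor of absolute value at least $m^{-C}\|h_{l-1,i}\wedge h_{l-1,i'}\|$. Choose two rows that are active on both inputs. This gives $\|h_{3,i}\wedge h_{3,i'}\|\ge\Theta^*(H\phi)$. Both vectors have norm $O^*(H)$, so their angle is at least $\phi/H^2$. ∎

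## Appendix B: Proof of Theorem 5.4

Parts 1 and 3 of Theorem 5.2 are determined by $\mathcal F$ and the first three initial matrices. We condition on these unless stated otherwise.

By Lemma 5.1, the pairs of layers $(4,5),(6,7),\dots,(L-2,L-1)$ form independent blocks $\Phi(u)=\sigma(R\,\sigma(Gu))$. Here $G$ has $m$ rows and independent $N(0,2/m)$ entries. The matrix $R$ has $|U|\ge cm$ independent rows $w/\sqrt k$, with $w\sim\nu$ and $k=\alpha|U|$. We drop the layer index within a block.

By Lemma 5.1(3), $\langle w,u\rangle$ has sub-Gaussian norm at most $C\|u\|$. Bernstein's inequality therefore applies to the sums below. A net argument also gives $\|G\|,\|R\|\le C$ with probability at least $1-e^{-m}$.

**Lemma B.1.** Let $m^{-1/2}\le\varepsilon\le c$. Each of the following holds with probability at least $1-Ce^{-c\varepsilon^2m}$.

1. Fix orthonormal vectors $u,u_\perp$. Let $D,D'$ be the activation matrices of the block at $u$, and let $M=D'RDG$. Then $\operatorname{tr}D=(1\pm C\varepsilon)m/2$, $\operatorname{tr}D'=(1\pm C\varepsilon)k$, and
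$$\|Mu\|=\rho\pm C\varepsilon,\qquad\|Mu_\perp\|=1\pm C\varepsilon,\qquad|\langle Mu,Mu_\perp\rangle|\le C\varepsilon.$$
2. Fix nonnegative unit vectors $u,u'$ at angle $\vartheta$. The angle between $\Phi(u)$ and $\Phi(u')$ is at least $\min\{(1+c)\vartheta,\vartheta_1\}$, where $\vartheta_1>0$ is an absolute constant.

*Proof.* *Part 1.* Put $h=DGu$ and $h_\perp=DGu_\perp$. Their means are $\mathbf 1/\sqrt{\pi m}$ and $0$, and their expected Gram matrix is the identity. Their Gram matrix and their projections onto $S$ concentrate within $C\varepsilon$, since $\dim S\le4$.

Because $\|\mu\|^2\le1/\pi$, there are orthonormal vectors $e,e_\perp$ within $C\varepsilon$ of $h,h_\perp$ whose projections onto $S$ are exactly $\mu$ and $0$. Under $\nu$, the variable $\langle w,e\rangle$ has the law of $Y$, and $\langle w,e_\perp\rangle$ is an independent standard Gaussian. So the second moment matrix of this pair on the event $\{\langle w,e\rangle>0\}$ is $\alpha\,\mathrm{Diag}(\rho^2,1)$.

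Replacing $e,e_\perp$ by $h,h_\perp$ changes this matrix, and the probability of the event, by $O(\varepsilon)$. Indeed, the two events differ on a wedge of angle $O(\varepsilon)$, and $\nu$ has density at most $16$. Bernstein's inequality over the rows of $R$ proves part 1.

*Part 2.* First let $\vartheta\le\vartheta_0$, a small constant. Up to a positive factor, $u'=u+tu_\perp$ with $t=\tan\vartheta$. For real $z,z'$,
$$\big|\sigma(z+tz')-\sigma(z)-tz'\mathbb 1\{z>0\}\big|\le t|z'|\,\mathbb 1\{|z|\le t|z'|\}.$$
Suppose $z,z'$ are the projections of a standard Gaussian vector, or of $w\sim\nu$, on two nearly orthonormal vectors. Then $\mathbb E[z'^2\mathbb 1\{|z|\le t|z'|\}]\le Ct$. Applying this and Bernstein's inequality in both layers gives
$$\Phi(u+tu_\perp)=Mu+tMu_\perp\pm Ct\sqrt{t+\varepsilon}.$$
By part 1, the tangent of the new angle is at least $t(1-C\sqrt{t+\varepsilon})/(\rho+Ct+C\varepsilon)$. Since $\rho\le1-c$, the claim follows when $\vartheta_0$ and $\varepsilon$ are small.

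Now let $\vartheta>\vartheta_0$. Suppose that, with probability at least $c$, an unscaled row gives a value at most $0$ on the first input and at least $1$ on the second. Then the second output has constant mass on coordinates where the first vanishes, so the outputs are at angle at least $c$.

This condition holds for $G$, since $\vartheta\in[\vartheta_0,\pi/2]$. Call the two outputs $h,h'$. For $R$, split each row into its components in $S$ and $S^\perp$. With probability at least $1/2$, the first component contributes at most $C$ in absolute value to both inner products. The second gives an independent Gaussian pair whose covariance has eigenvalues at least
$$\min\{1-\langle h,h'\rangle,\ 1-2/\pi\}-C\varepsilon\ge c.$$
So the condition holds for $R$ as well. ∎

**Proof of parts 1 and 2.** Apply Lemma B.1 to successive blocks with $\varepsilon=C\sqrt{\log m/m}$. Since $L\varepsilon\le c$, we get $\|\hat h_{l,i}\|=\Theta(N_l)$. In an even layer $l\ge4$, the preactivations are conditionally independent centered Gaussians of equal variance. This gives the mass on the guard sets. Since $v$ is balanced, it also gives the bound on $\hat f$.

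In any layer $l\ge4$, the preactivations are conditionally independent. Each has absolute value at most $\beta N_L/\sqrt m$ with probability at most $C\beta$. The Chernoff bound proves part 2.

**Proof of part 3.** Fix a unit vector $u$ and propagate it through $T_{l,r}$. The vector entering a block is independent of that block, and so is the feature vector. Split the former along the feature vector and orthogonally to it. Lemma B.1(1) with $\varepsilon=1/L$ bounds the gain of the block by $1+C/L$. Only a bounded number of factors of $T_{l,r}$ lie outside complete blocks, and each has norm at most $C$. Hence
$$\mathbb P(\|T_{l,r}u\|>C)\le CLe^{-cm/L^2}.$$

A union bound over a $1/2$-net shows that any fixed set of $cm/L^2$ columns has norm at most $C$. Splitting the columns into $CL^2$ such sets gives $\|T_{l,r}\|\le CL$. A union of $1/2$-nets over all supports of size $s$ has at most $(5m)^s$ points. This gives the bound for $s$ columns.

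For $u$ in the latter net, let $u'$ be the vector to which the last factor $\hat W_l$ is applied. It has norm at most $C$ and is independent of $\hat W_l$. If $l\le L$, any fixed $s$ coordinates of $\hat W_lu'$ have squared norm at most $Cs\log m/m$, except with probability $m^{-C's}$. Here $C'$ is as large as we wish.

For $l=L+1$ and $r<L$, let $u'$ be the vector to which $\hat W_L$ is applied. Then $T_{L+1,r}u=m^{-1/2}\sum_jv_j(D_L\hat W_Lu')_j$. The coordinates in this sum are conditionally independent and identically distributed, and $v$ is balanced. So $T_{L+1,r}u$ is centered with sub-Gaussian norm at most $C/\sqrt m$, and the same tail bound holds. The case $r=L$ is immediate. A union bound over the net and the sets of rows completes part 3.

**Proof of part 4.** Put $\varepsilon=C\sqrt{\log m/m}$ and $o^{ii'}_l=\operatorname{tr}(D_{l,i}D_{l,i'})/k_l$. Then $0\le o_l^{ii'}\le o_l^{ii}$. Moreover $o_l^{ii}=1\pm C\varepsilon$ for $l\ge4$, and $o_l^{ii}\le2$ for $l=2,3$. We first show that, for $l\ge2$,
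$$\langle\hat b_{l,i},\hat b_{l,i'}\rangle=k_l\prod_{r=l}^Lo_r^{ii'}\pm CL^2\sqrt{nm\log m}.\tag{B.1}$$

We use the standard Gaussian conditioning technique (see Yang, 2019). Condition only on $\mathcal F$ and the first two initial matrices. Keep the columns $A_2$ in $\hat W_3$; they meet only zero activations.

For $l\ge3$, let $\Pi_l$ be the projection onto the span of the $n$ vectors $\hat h_{l-1,i}$, together with the vectors defining $\mathcal K_l$ when $l$ is odd. Its rank is at most $n+4$. Reveal the matrices $\hat W_l\Pi_l$ in increasing order of $l$. They determine all forward passes, and the remaining parts $\hat W_l(I-\Pi_l)$ are still Gaussian.

Replace $\hat W_l\Pi_l$ by an independent Gaussian matrix on the same subspace. This gives matrices $W_l'$ with independent $N(0,1/k_l)$ entries, independent of each other and of everything revealed. They satisfy $\hat W_l-W_l'=(\hat W_l-W_l')\Pi_l$.

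Define $b'_{L,i}=\hat b_{L,i}$ and $b'_{l,i}=D_{l,i}W_{l+1}'^\top b'_{l+1,i}$. Bernstein's inequality gives
$$\frac{\langle b'_{l,i},b'_{l,i'}\rangle}{k_l}=o_l^{ii'}\frac{\langle b'_{l+1,i},b'_{l+1,i'}\rangle}{k_{l+1}}\pm C\varepsilon\frac{\|b'_{l+1,i}\|\|b'_{l+1,i'}\|}{k_{l+1}}.$$
Taking $i=i'$ first shows that $\|b'_{l,i}\|\le C\sqrt m$. It then follows that (B.1) holds for the vectors $b'$, with error $CL\varepsilon m$.

To compare $\hat b$ with $b'$, drop the index $i$ and write
$$\hat b_l-b'_l=D_l\hat W_{l+1}^\top(\hat b_{l+1}-b'_{l+1})+D_le_{l+1},\qquad e_r=\Pi_r(\hat W_r-W_r')^\top b_r'.$$
For $r<L$, the vector $e_r$ is the image of $W_{r+1}'^\top b'_{r+1}$ under a matrix of rank at most $n+4$ and norm at most $C$. Given this matrix and $b'_{r+1}$, that vector is an isotropic Gaussian with coordinate variance $O(1)$. So $\|e_r\|\le C\sqrt{n\log m}$.

The same bound holds for $r=L$. In an orthonormal basis of the range of $\Pi_L$, each coordinate of $e_L$ is a sum with the balanced signs $v_j$, as in part 3. It is centered and has sub-Gaussian norm $O(1)$.

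Unrolling the recursion and using part 3 gives $\|\hat b_l-b_l'\|\le CL^2\sqrt{n\log m}$. This proves (B.1).

It follows that $\|\hat b_{l,i}\|\le C\sqrt m$ for all $l$, including $l=1$ because $\|\hat W_2\|\le C$. Since $\sum_lN_l\le C$, we get $\|\nabla\hat f(x_i)\|_F\le C\sqrt m$. Now
$$\Gamma_{ii'}=\sum_la_l^2\langle\hat h_{l-1,i},\hat h_{l-1,i'}\rangle\langle\hat b_{l,i},\hat b_{l,i'}\rangle.$$
The term $l=1$ is $O(1)$, because $a_1\le1/m$. The inner products of features are nonnegative, and their sum over $l$ is at most $C$. So (B.1) gives the claimed lower bound when $y_i=y_{i'}$. The term $l=4$ gives $\Gamma_{ii}\ge cm$.

Finally, let $y_i\ne y_{i'}$. The angle at layer 3 is at least $\phi/H^2$, and $L\ge C_1\log(m/\phi)$. By Lemma B.1(2), the angle is at least $\vartheta_1$ at every odd layer beyond $L/2$. Each following Gaussian layer $r$ has $o_r^{ii'}\le1-\vartheta_1/\pi+C\varepsilon\le1-c$.

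So the product in (B.1) is at most $Ce^{-cL}$ for $l\le L/2$. For $l>L/2$, the inner products of features sum to at most $Ce^{-cL}$. Thus $|\Gamma_{ii'}|\le Cme^{-cL}+CL^2\sqrt{nm\log m}$, and the first term is at most $1$. ∎

## Appendix C: Proof of Theorem 5.5

Apply Theorem 5.4 with $\beta=\omega^{2/3}$ and $s=\lceil C_2\omega^{2/3}m\rceil$, where $C_2$ is fixed below. Let $\chi=C\sqrt{s\log m/m}$ be the last bound in part 3 of that theorem. Since $\zeta$ is small, $s$ is in the allowed range and $L\chi\le1/2$. Fix a training input.

Call diagonal matrices $D_l'=D_l+E_l$ *admissible* if their entries lie in $[0,1]$, each $E_l$ has at most $s$ nonzero entries, and $E_l=0$ for $l\le3$. Let $T'_{l,r}$ be $T_{l,r}$ with $D'$ in place of $D$.

Expand $T'_{l,r}$ in the matrices $E$. There are at most $L^k$ terms containing $k\ge1$ of them, each of the form
$$T_{l,r_k}E_{r_k}T_{r_k,r_{k-1}}\cdots E_{r_1}T_{r_1,r}.$$
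By Theorem 5.4(3), such a term has norm at most $C\cdot\chi^{k-1}\cdot CL$. For $l=L+1$ the first factor has only one row, so the bound improves to $\chi^k\cdot CL$. Summing over $k$ gives
$$\|T'_{l,r}\|\le CL^2,\qquad\|T'_{L+1,r}-T_{L+1,r}\|\le CL^2\chi,\tag{C.1}$$
with constants independent of $C_2$.

Put $\Delta_l=\tilde W_l-\hat W_l$. We prove by induction on $l$ that $\|\tilde z_l-\hat z_l\|\le C\omega N_L$, and that at most $s$ activations change in layer $l$, with none changing for $l\le3$.

For $r<l$ we can write $\tilde h_r-\hat h_r=D_r'(\tilde z_r-\hat z_r)$, where $D'_r$ differs from $D_r$ only at the changed activations. These matrices are admissible by the induction hypothesis. Therefore
$$\tilde z_l-\hat z_l=\Delta_l\tilde h_{l-1}+\sum_{r<l}T'_{l,r}D_r'\Delta_r\tilde h_{r-1}.$$
We have $\|\tilde h_r\|\le2\|\hat h_r\|$ for $r<l$, and $\sum_r\|\hat h_r\|\le C$. So (C.1) gives $\|\tilde z_l-\hat z_l\|\le C\omega N_L$.

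For $l\le3$ this is smaller than $H^{-2}$, and no activation changes by Theorem 5.2(3). For $l\ge4$, a changed coordinate either started within $\beta N_L/\sqrt m$ of zero or moved by more than that amount. The number of such coordinates is at most
$$C\beta m+C\omega^2m/\beta^2\le C\omega^{2/3}m.$$
Choosing $C_2$ larger than this last constant closes the induction. It also proves the bound on the features.

The activation matrices of $\tilde W$ are thus admissible. Use them as $D'$, replace $\hat W$ by $\tilde W$ in $T'_{L+1,l}$, and expand in the matrices $\Delta$. By (C.1), the change is at most
$$\sum_{k\ge1}L^k(CL^2)^{k+1}(\omega/L^2)^k\le CL^3\omega\le C\zeta.$$
Recall that $\hat b_l=\sqrt mD_lT_{L+1,l}^\top$ and $\|T_{L+1,l}E_l\|\le\chi$. Together with (C.1), this gives $\|\tilde b_l-\hat b_l\|\le C\zeta\sqrt m$. Finally, by (3.2),
$$\|\nabla\tilde f-\nabla\hat f\|_F\le\sum_l\Big(\|\tilde b_l-\hat b_l\|\|\tilde h_{l-1}\|+\|\hat b_l\|\|\tilde h_{l-1}-\hat h_{l-1}\|\Big)\le C\zeta\sqrt m.\qquad∎$$
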